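# Shrinking projections for mappings that are total quasi-ϕ-asymptotically nonexpansive along a set of exponents: exact conditions on the exponents and on the space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study countable families of mappings that have a common fixed point and satisfy the total quasi-ϕ-asymptotic nonexpansiveness inequality, with known constants, only for the exponents in an infinite set $M$. In a reflexive, smooth and locally uniformly convex Banach space, we construct a shrinking projection procedure that converges strongly to the generalized projection onto the common fixed point set. The assumptions are that the mappings are closed and that $M$ tends to zero for no nonzero group seminorm on $\mathbb Z$. Lipschitz continuity, asymptotic regularity and boundedness of the solution set are not required. The condition on $M$ is necessary already for continuous mappings of $\ell^2$. Local uniform convexity is necessary among reflexive, smooth and strictly convex spaces. For uniformly Lipschitz mappings in Hilbert spaces and in $L^r$, $1<r<\infty$, it suffices that $M$ is not rigid. This condition is strictly weaker, and it is necessary in $\ell^2$.

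**MSC:** 47H09; 47H10; 47J25; 46B20

**Keywords:** total quasi-ϕ-asymptotically nonexpansive mapping; shrinking projection method; local uniform convexity; rigidity sequence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$ and unit sphere $S_E$, and let $J$ be its normalized duality mapping. The letter $C$ stands for a nonempty closed convex subset of $E$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $\operatorname{Fix}(T)$ for the fixed point set of $T$, and $T^0$ for the identity.

**Definition 1.1**

1. $E$ has the *Kadec-Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$.
2. $E$ is *locally uniformly convex* if $x,x_n\in S_E$ and $\|x+x_n\|\to2$ imply $x_n\to x$.
3. $E$ has *property* (U) if its closed unit ball is uniformly homeomorphic to a subset of a Hilbert space.

Locally uniformly convex spaces are strictly convex. Hilbert spaces have property (U). So do the spaces $L^r$, $1<r<\infty$, by means of the Mazur map [1, Chapter 9].

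Suppose that $E$ is reflexive, smooth and strictly convex. Then $J$ is single-valued and norm-to-weak continuous. Put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2. \tag{1.1}$$
This function is continuous in each variable and vanishes only when $x=y$. For fixed $x,y$, the function $v\mapsto\phi(v,y)-\phi(v,x)$ is continuous and affine.

**Lemma 1.2** [2, 3] *Let $E$ be reflexive, smooth and strictly convex. For each $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$, and*
$$\phi(v,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(v,x),\qquad v\in C.$$

**Definition 1.3** Let $T:C\to C$, and let $M$ be an infinite set of positive integers.

1. $T$ is *closed* if its graph is norm closed. It is *fixed-point closed* [4] if $x_n\to q$ and $Tx_n\to q$ imply $Tq=q$.
2. $T$ is *uniformly Lipschitz* if all its iterates have a common Lipschitz constant.
3. $T$ is *total quasi-ϕ-asymptotically nonexpansive along $M$*, relative to a nonempty set $\Omega\subset\operatorname{Fix}(T)$, if
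$$\phi(p,T^mx)\le\phi(p,x)+\nu_m\zeta(\phi(p,x))+\mu_m,\qquad p\in\Omega,\ x\in C,\ m\in M. \tag{1.2}$$
Here $\zeta:[0,\infty)\to[0,\infty)$ is nondecreasing, and $\nu_m,\mu_m\ge0$ tend to $0$ as $m\to\infty$ in $M$.

Continuous mappings are closed, and closed mappings are fixed-point closed. The usual total quasi-ϕ-asymptotically nonexpansive mappings satisfy (1.2) with $M=\mathbb N$.

Matsushita and Takahashi [5] proved strong convergence of a hybrid method for relatively nonexpansive mappings. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [6]. Chang *et al.* [7] applied it to a countable family satisfying (1.2) with $M=\mathbb N$. Phuangphoo and Kumam [8, Theorem 3.1] stated the following result for two families.

**Theorem PK** *Let $E$ be uniformly smooth and strictly convex, with the Kadec-Klee property. Let $\{T_i\}$ and $\{S_i\}$ be countable families of closed, uniformly Lipschitz self-mappings of $C$. Assume that each family satisfies (1.2) with $M=\mathbb N$, relative to its common fixed point set, with data independent of $i$. Denote these data by $(\nu_n,\mu_n,\zeta)$ and $(\kappa_n,\omega_n,\rho)$, where $\mu_1=\omega_1=0$ and $\zeta,\rho$ are strictly increasing and vanish at $0$. Assume that the set $\Omega$ of common fixed points of both families is nonempty and bounded. Starting from $x_0\in C_0=C$, put*
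$$\begin{cases}
y_n=J^{-1}\big(\beta_{n,0}Jx_n+\sum_{i\ge1}\beta_{n,i}JT_i^nx_n\big),\\
z_n=J^{-1}\big(\alpha_{n,0}Jx_n+\sum_{i\ge1}\alpha_{n,i}JS_i^ny_n\big),\\
C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n)+\xi_n,\ \phi(v,z_n)\le\phi(v,x_n)+\theta_n\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{1.3}$$
*where $\xi_n=\nu_n\sup_{p\in\Omega}\zeta(\phi(p,x_n))+\mu_n$ and $\theta_n=\kappa_n\sup_{p\in\Omega}\rho(\phi(p,x_n))+\omega_n$. If the coefficients are convex weights with $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ and $\liminf_n\beta_{n,0}\beta_{n,i}>0$ for every $i\ge1$, then $x_n\to\Pi_\Omega x_0$.*

The tolerance $\theta_n$ in this statement needs a correction; see Remark 4.2.

Several of the hypotheses have been relaxed elsewhere. Qin and Wang [9] and Hao [10] treated mappings in the intermediate sense, with asymptotic regularity in place of the Lipschitz condition. Hao worked in reflexive, smooth and strictly convex spaces such that $E$ and $E^*$ have the Kadec-Klee property. Deng [11] removed the uniformity in $i$ and the infinite series. Bregman versions appear in [12, 13].

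All these convergence theorems control every sufficiently high iterate. Control of a subsequence of iterates occurs in existence theorems for asymptotically regular mappings, such as [14]. We ask which sets of exponents suffice for the approximation problem. The answer involves two notions.

**Definition 1.4** A *seminorm on $\mathbb Z$* is an even, subadditive function $\gamma:\mathbb Z\to[0,\infty)$ with $\gamma(0)=0$. An infinite set $M\subset\mathbb N$ is

1. *null* if some seminorm with $\gamma(1)>0$ satisfies $\gamma(m)\to0$ along $M$;
2. *rigid* if some Borel probability measure $\sigma$ on $\{z\in\mathbb C:|z|=1,\ z\ne1\}$ satisfies $\int|z^m-1|^2\,d\sigma\to0$ along $M$.

These are the $T$-sequences of Zelenyuk and Protasov [15] and the rigidity sequences of ergodic theory [16, 17], except that we allow non-Hausdorff topologies and measures with atoms. Every rigid set is null: take $\gamma(j)=\|z^j-1\|_{L^2(\sigma)}$.

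Theorem 3.1 gives a strongly convergent procedure in every reflexive, smooth and locally uniformly convex space. It covers fixed-point closed mappings when $M$ is not null. Under property (U), it also covers uniformly Lipschitz mappings when $M$ is not rigid. Theorem 3.2 shows that both conditions on $M$ are exact in $\ell^2$. Theorem 3.3 shows that local uniform convexity is exact among reflexive, smooth and strictly convex spaces. For example, the exponents $2^k+1$ suffice, whereas the Fibonacci numbers do not.

The selection of a farthest point in our procedure follows Anh and Hieu [18]. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

The first two lemmas are standard in Banach space geometry. We include their short proofs.

**Lemma 2.1** *If $E$ is smooth and locally uniformly convex and $\phi(q,y_n)\to0$, then $y_n\to q$.*

*Proof* By (1.1), $\|y_n\|\to\|q\|$, so we may assume $q\neq0$. We also have $\langle q,Jy_n\rangle\to\|q\|^2$. Applying the unit functional $Jy_n/\|y_n\|$ shows that the norm of $q/\|q\|+y_n/\|y_n\|$ tends to $2$. Hence $y_n\to q$. □

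**Lemma 2.2** *Let $E$ be reflexive, smooth and strictly convex. If $E$ and $E^*$ have the Kadec-Klee property, then $E$ is locally uniformly convex. This applies to the spaces in Theorem PK.*

*Proof* Let $x,x_n\in S_E$ with $\|x+x_n\|\to2$, and let $f_n\in S_{E^*}$ norm $x+x_n$. Then $f_n(x)\to1$ and $f_n(x_n)\to1$. By smoothness, $Jx$ is the only weak cluster point of $\{f_n\}$. The Kadec-Klee property of $E^*$ gives $f_n\to Jx$, so $\langle x_n,Jx\rangle\to1$. By strict convexity, $x$ is the only weak cluster point of $\{x_n\}$. The Kadec-Klee property of $E$ gives $x_n\to x$.

For the last assertion, recall that a uniformly smooth space is reflexive and has a uniformly convex dual. □

Let $A(k,N)$ be the set of sums of at most $k$ terms $\pm m$ with $m\in M$ and $m\ge N$. Repetitions and the empty sum are allowed. The next lemma is a form of the criterion of Zelenyuk and Protasov [15].

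**Lemma 2.3** *For an infinite set $M\subset\mathbb N$, the following are equivalent.*

1. *$M$ is not null.*
2. *For every weight $w:M\to[0,\infty)$ tending to $0$ and every $\eta>0$, there are two finite lists of elements of $M$ whose sums are consecutive integers $s,s+1$ and whose combined weight is less than $\eta$. Repetitions and an empty list are allowed.*
3. *No integer $d\ge2$ divides all but finitely many elements of $M$, and there are $g,k\ge1$ such that $g\in A(k,N)$ for every $N$.*

*Proof* (1)⇒(2). Define
$$\gamma(j)=\min\Big\{1,\ \inf\Big\{\sum_lw(m_l):j=\sum_l\pm m_l,\ m_l\in M\Big\}\Big\}.$$
This is a seminorm with $\gamma(m)\le w(m)$ on $M$, so $\gamma(1)=0$. Take a representation of $1$ of weight less than $\eta$, and separate its negative and positive terms.

(2)⇒(3). Suppose that $d\ge2$ divides every $m\in M$ with $m\ge N$. Then (2) fails for $\eta=1$ and the weight equal to $1$ below $N$ and to $0$ from $N$ on. This proves the first assertion.

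Suppose that the second assertion fails. We construct $N_1<N_2<\cdots$ such that
$$1\notin\Sigma_j:=A(2,N_1)+\dots+A(2^j,N_j),\qquad \Sigma_0=\{0\}.$$
If $N_{j+1}$ could not be chosen, then $1\in\Sigma_j+A(2^{j+1},N)$ for all large $N$. Pad each group of terms in these representations with zeros to its full length. Pass to a subsequence along which each term is constant or tends to infinity in absolute value.

The nonzero constant terms lie in the first $j$ groups. Their sum $s$ therefore belongs to $\Sigma_j$, so $s\ne1$. The remaining terms show that $g=|1-s|$ lies in $A(k,N)$ for a fixed $k$ and all $N$. This is a contradiction, so the construction is possible.

Now put $w=1$ below $N_1$ and $w=2^{-j}$ on $[N_j,N_{j+1})$. A representation of $1$ of weight less than $1$ would place $1$ in some $\Sigma_j$. This contradicts (2).

(3)⇒(1). Let $\gamma$ be a seminorm tending to $0$ along $M$. Then $\gamma(g)=0$, so $\gamma$ is periodic and takes finitely many values. Thus $\gamma(m)=0$ for all large $m\in M$. The zero set of $\gamma$ is a subgroup $d\mathbb Z$ with $d\geq 1$, and (3) forces $d=1$. □

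**Remark 2.4** By Lemma 2.3(3), the set $\mathbb N$, the set of squares and the set $\{2^k+1:k\ge1\}$ are not null. For the last two, use
$$(n+1)^2-2n^2+(n-1)^2=2,\qquad 2(2^k+1)-(2^{k+1}+1)=1.$$
The Fibonacci numbers $F_k$ form a rigid set, although consecutive ones are coprime. Indeed, $e^{2\pi\mathrm i\theta F_k}\to1$ when $\theta$ is the golden ratio.

The proof of the next lemma uses the averaging method of Aharoni, Maurey and Mityagin [19].

**Lemma 2.5** *Let $E$ have property* (U), *let $T:C\to C$ be uniformly Lipschitz with a fixed point, and suppose that $M$ is not rigid. If $T^mq\to q$ along $M$, then $Tq=q$.*

*Proof* Let $L\ge1$ be a common Lipschitz constant of the iterates. Since $T$ has a fixed point, there is $R>0$ with $\|T^kq\|\le R$ for all $k$. Let $\Phi$ be a uniform homeomorphism of the unit ball onto a subset of a real Hilbert space. It is bounded, being uniformly continuous on a bounded convex set.

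Put $h_k=\Phi(T^kq/R)$. For a Banach limit $\operatorname{LIM}$, define
$$\psi(j)=\operatorname{LIM}_k\langle h_{k+|j|},h_k\rangle,\qquad j\in\mathbb Z.$$
Shift invariance gives $\psi(a-b)=\operatorname{LIM}_k\langle h_{k+a},h_{k+b}\rangle$ for $a,b\ge0$. Hence $\psi$ is positive definite. By Herglotz's theorem, $\psi(j)=\int z^j\,d\sigma$ for a finite positive measure $\sigma$ on the unit circle. Consequently
$$\int|z^j-1|^2\,d\sigma=\operatorname{LIM}_k\|h_{k+j}-h_k\|^2,\qquad j\ge0. \tag{2.1}$$

We have $\sup_k\|T^{k+m}q-T^kq\|\le L\|T^mq-q\|$, and $\Phi$ is uniformly continuous. Thus (2.1) tends to $0$ along $M$. Since $M$ is not rigid, $\sigma$ has no mass outside $\{1\}$.

Taking $j=1$ in (2.1) gives $\inf_k\|h_{k+1}-h_k\|=0$. Since $\Phi^{-1}$ is uniformly continuous, $\inf_k\|T^{k+1}q-T^kq\|=0$. Finally, for every $k$,
$$\|Tq-q\|=\lim_{m\in M}\|T^{m+1}q-T^mq\|\le L\|T^{k+1}q-T^kq\|.$$
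Therefore $Tq=q$. □

**Definition 2.6** Let $E$ be smooth, let $T:C\to C$, and let $\emptyset\ne\Omega\subset\operatorname{Fix}(T)$. Finite nonempty sets $K(n,\rho)$ of nonnegative integers, indexed by $n\ge1$ and $\rho>0$, are *test sets* for $T$ relative to $\Omega$ if the following hold.

(P1) If $k\in K(n,\rho)$, $p\in\Omega$, $x\in C$ and $\phi(p,x)\le\rho$, then $\phi(p,T^kx)\le\phi(p,x)+1/n$.

(P2) For fixed $\rho$, if $x_n\to q$ in $C$ and $\max_{k\in K(n,\rho)}\|T^kx_n-q\|\to0$, then $Tq=q$.

**Lemma 2.7** *Let $T$ satisfy (1.2), and assume one of the following:*

(a) *$T$ is fixed-point closed and $M$ is not null;*

(b) *$T$ is uniformly Lipschitz, $M$ is not rigid, and $E$ has property* (U).

*Then $T$ has test sets that depend only on $M$, $\{\nu_m\}$, $\{\mu_m\}$ and $\zeta$. In case* (a), *each of them consists of two consecutive integers.*

*Proof* (a) Apply Lemma 2.3(2) with $w(m)=\nu_m\zeta(\rho+1)+\mu_m$ and $\eta=1/n$. Put $K(n,\rho)=\{s,s+1\}$.

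Let $\phi(p,x)\le\rho$, and apply successively the iterates $T^m$ belonging to one of the two lists. As long as the current value of $\phi(p,\cdot)$ is at most $\rho+1$, the next iterate raises it by at most $w(m)$. The total weight is less than $1/n\le1$, so by induction the value never exceeds $\rho+1/n$. This proves (P1).

In (P2), write $K(n,\rho)=\{s_n,s_n+1\}$ and $u_n=T^{s_n}x_n$. Then $u_n\to q$ and $Tu_n\to q$, so $Tq=q$.

(b) Fix $\rho$. Let $k_n$ be the least $k\in M$ such that $k\ge n$ and $\nu_m\zeta(\rho)+\mu_m\le1/n$ for all $m\in M$ with $m\ge k$. The sequence $\{k_n\}$ is nondecreasing and tends to infinity. Put $K(n,\rho)=M\cap[k_n,k_{n+1}]$. Then (P1) follows from (1.2).

Under the hypothesis of (P2), the uniform Lipschitz condition gives $\max_{k\in K(n,\rho)}\|T^kq-q\|\to0$. Since $\bigcup_{n\ge N}K(n,\rho)=M\cap[k_N,\infty)$, we obtain $T^mq\to q$ along $M$. Lemma 2.5 gives $Tq=q$. □

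**Lemma 2.8** *If $M$ is null and not rigid, then some unbounded seminorm on $\mathbb Z$ tends to $0$ along $M$.*

*Proof* Let $\gamma$ be as in Definition 1.4(1). Suppose that $\gamma$ vanishes at a nonzero integer. As in the last part of the proof of Lemma 2.3, its zero set is then $d\mathbb Z$, now with $d\ge2$, and it contains all large elements of $M$. The point mass at $e^{2\pi\mathrm i/d}$ would make $M$ rigid. Hence $\gamma(a-b)$ is a metric on $\mathbb Z$.

In this metric the set $B=\{0,\pm1\}\cup M\cup(-M)$ is compact. So are the increasing $l$-fold sumsets $B_l=B+\dots+B$, where $B_0=\{0\}$. No $B_l$ equals $\mathbb Z$. Otherwise Baire's theorem would give an isolated point, and by translation $0$ would be isolated, contrary to $\gamma(m)\to0$.

For $k\ge1$, choose $g_k\notin B_{4^k}$, and let $\varepsilon_k>0$ be its distance from $B_{4^k}$. Define
$$\gamma_k(j)=\inf\{l+4^k\varepsilon_k^{-1}\gamma(j-a):\ l\ge0,\ a\in B_l\}.$$
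This is a seminorm. It is at most $1$ on $B$, tends to $0$ along $M$, and satisfies $\gamma_k(g_k)\ge4^k$.

The seminorm $\sum_k2^{-k}\gamma_k$ is finite because $\gamma_k(1)\le1$. It tends to $0$ along $M$ by dominated convergence, and its value at $g_k$ is at least $2^k$. □

## 3 Main results

We work under the following hypotheses.

(A1) $E$ is reflexive, smooth and locally uniformly convex. The mappings $T_i:C\to C$, $i\ge1$, have a nonempty common fixed point set $\Omega$.

(A2) Each $T_i$ satisfies (1.2) relative to $\Omega$, with its own infinite set $M_i$ and its own data $\nu_{i,m},\mu_{i,m},\zeta_i$.

(A3) Each pair $(T_i,M_i)$ satisfies (a) or (b) of Lemma 2.7.

**Theorem 3.1** *Assume* (A1)–(A3), *and let $K_i(n,\rho)$ be test sets for $T_i$ relative to $\Omega$, for instance those of Lemma 2.7. Take $x_0\in E$, $C_1=C$ and $\rho_1=1$. For $n\ge1$, define*
$$\begin{cases}
x_n=\Pi_{C_n}x_0,\\
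y_n=\text{a point of }\{T_i^kx_n:\ i\le n,\ k\in K_i(n,\rho_n)\}\text{ farthest from }x_n,\\
D_n=\{v\in C_n:\ \phi(v,y_n)\le\phi(v,x_n)+1/n\},\\
(C_{n+1},\rho_{n+1})=\begin{cases}(D_n,\rho_n),&\text{if }\phi(v,x_0)\le\rho_n\text{ for some }v\in D_n,\\ (C,2\rho_n),&\text{otherwise.}\end{cases}
\end{cases}\tag{3.1}$$
*Then $\Omega$ is closed and convex, the procedure is well defined, and $x_n\to\Pi_\Omega x_0$.*

*Proof* Call the second alternative in the last line of (3.1) a *restart*. The proof has five steps.

*Step 1. The sets $\Omega$ and $C_n$ are nonempty, closed and convex.*

Each $D_n$ is cut out of $C_n$ by a continuous affine inequality, and it is retained only when it is nonempty. This proves the assertion for $C_n$, so (3.1) is well defined.

In both cases of (A3), $T_i$ is fixed-point closed. Hence $\Omega$ is closed.

For convexity we adapt the argument of Goebel and Kirk [20]. Let $z$ be a convex combination of $p_1,p_2\in\Omega$, and choose $\rho>\max_j\phi(p_j,z)$. For $k\in K_i(n,\rho)$, the affine function $v\mapsto\phi(v,T_i^kz)-\phi(v,z)$ is at most $1/n$ at $p_1$ and $p_2$, by (P1). Evaluating it at $z$ gives $\phi(z,T_i^kz)\le1/n$. By Lemma 2.1,
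$$\max_{k\in K_i(n,\rho)}\|T_i^kz-z\|\to0.$$
Now (P2), applied to the constant sequence $z$, gives $T_iz=z$ for every $i$.

Put $p^*=\Pi_\Omega x_0$ and $d=\phi(p^*,x_0)$.

*Step 2. If $\rho_n\ge d$, then $p^*\in C_n$ and step $n$ is not a restart.*

The first index with $\rho_n\ge d$, if there is one, either equals $1$ or follows a restart. At that index $C_n=C$, so $p^*\in C_n$.

Whenever $\rho_n\ge d$ and $p^*\in C_n$, Lemma 1.2 gives $\phi(p^*,x_n)\le d\le\rho_n$. By (P1), $p^*\in D_n$. Thus there is no restart, and $p^*\in C_{n+1}$. The assertion follows by induction.

Each restart doubles $\rho_n$, so there are only finitely many restarts. Fix $n_0$ and $\rho$ such that
$$\rho_n=\rho,\qquad C_{n+1}=D_n\subset C_n,\qquad\phi(x_{n+1},x_0)\le\rho\qquad(n\ge n_0).$$

*Step 3. The sequence $\{x_n\}$ converges strongly.*

For $n\ge n_0$, the numbers $\phi(x_n,x_0)$ are nondecreasing, with a limit $\ell\le\rho$. By (1.1), $\{x_n\}$ is bounded. Let $q$ be the weak limit of a subsequence.

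The sets $C_n$, $n\ge n_0$, are nested and weakly closed, so they all contain $q$. Weak lower semicontinuity gives $\phi(q,x_0)\le\ell$. By Lemma 1.2,
$$\phi(q,x_n)\le\phi(q,x_0)-\phi(x_n,x_0)\le\ell-\phi(x_n,x_0)\to0. \tag{3.2}$$
Lemma 2.1 yields $x_n\to q$.

*Step 4. The limit $q$ belongs to $\Omega$.*

For $n\ge n_0$ we have $q\in D_n$. Hence, by (3.2),
$$\phi(q,y_n)\le\phi(q,x_n)+1/n\to0,$$
and so $y_n\to q$. Fix $i$. For $n\ge\max\{i,n_0\}$, the choice of $y_n$ gives
$$\max_{k\in K_i(n,\rho)}\|T_i^kx_n-q\|\le\|y_n-x_n\|+\|x_n-q\|\to0.$$
By (P2), $T_iq=q$.

*Step 5. We have $q=p^*$.*

Since $q\in\Omega$, we have $d\le\phi(q,x_0)\le\ell\le\rho$. Step 2 now gives $p^*\in C_n$ for $n\ge n_0$. Thus $\phi(x_n,x_0)\le d$ for these $n$, and $\phi(q,x_0)\le\ell\le d$. Uniqueness of the minimizer gives $q=p^*$. □

We next show that the two conditions on the exponents cannot be weakened.

**Theorem 3.2** *Let $M\subset\mathbb N$ be null. Then there are a continuous mapping $T:\ell^2\to\ell^2$ and numbers $k_m\ge1$, tending to $1$ along $M$, such that*
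$$\|T^mx-p\|\le k_m\|x-p\|,\qquad x\in\ell^2,\ p\in\operatorname{Fix}(T),\ m\in M, \tag{3.3}$$
*and some point has two distinct nearest points in $\operatorname{Fix}(T)$. If $M$ is rigid, $T$ can be taken uniformly Lipschitz.*

*Consequently, for an arbitrary infinite set $M\subset\mathbb N$, consider the families in $\ell^2$ that satisfy* (A1) *and* (A2) *with $M_i=M$.*

1. *The conclusion of Theorem 3.1 holds for all such families of continuous mappings if and only if $M$ is not null. The same is true for closed mappings and for fixed-point closed mappings.*
2. *It holds for all such families of uniformly Lipschitz mappings if and only if $M$ is not rigid.*

*Proof* A set with two nearest points to one point of $\ell^2$ is not convex. Also, (3.3) implies (1.2). Thus the two equivalences follow from Theorem 3.1 once $T$ is constructed.

*Case 1. $M$ is rigid.* Let $\sigma$ be as in Definition 1.4(2). Let $X$ be the Hilbert sum of countably many copies of the complex space $L^2(\sigma)$, regarded as a real space. Multiplication by $z$ defines a linear isometry $U$ of $X$ with no nonzero fixed vector. Let $f$ be the constant function $1$ in the first copy. Then $\|f\|=1$, and $U^mf\to f$ along $M$.

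On $\mathbb R\oplus_2X$, which is isometric to $\ell^2$, define
$$T(t,u)=\big(t,\ Uu+|t|(f-Uf)\big).$$
By induction, $T^m(t,u)=(t,U^mu+|t|(f-U^mf))$. Hence $T^m$ is Lipschitz with constant $k_m=1+\|f-U^mf\|\le3$, and (3.3) holds. Moreover,
$$\operatorname{Fix}(T)=\{(t,|t|f):t\in\mathbb R\}.$$
The points of this set nearest to $(0,f)$ are $(\pm\frac12,\frac12f)$.

*Case 2. $M$ is null and not rigid.* Let $\gamma$ be the unbounded seminorm of Lemma 2.8. Let $Y$ be the quotient of $\ell^\infty(\mathbb Z)$ by the constants, so that the norm of a class is half its oscillation. The shift $(Ug)(j)=g(j+1)$ induces a linear isometry of $Y$. It has no nonzero fixed vector, because a bounded sequence with constant differences is constant.

As in the Kuratowski embedding, let $b_m\in Y$ be the class of $j\mapsto\gamma(j+m)-\gamma(j)$, for $m\in\mathbb Z$. This function is bounded by $\gamma(m)$ in absolute value. It equals $\gamma(m)$ at $j=0$ and $-\gamma(m)$ at $j=-m$. Hence
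$$\|b_m\|=\gamma(m),\qquad b_{m+1}=Ub_m+b_1.$$
The closed linear span $X$ of the $b_m$ is therefore separable and $U$-invariant.

For $\lambda>0$, the equation $u=Uu+\lambda b_1$ has no solution in $X$. Indeed, a solution would satisfy $u=U^mu+\lambda b_m$, and then $\lambda\gamma(m)\le2\|u\|$ for all $m\ge1$. In particular, $I-U$ is injective but not surjective on $X$, so $X$ is infinite-dimensional.

We use the following consequence of theorems of Kadec and Klee: the unit spheres of any two separable infinite-dimensional Banach spaces are homeomorphic (see [21]). Extending such a homeomorphism by positive homogeneity, we obtain a homeomorphism $h:X\to\ell^2$ with $\|h(u)\|=\|u\|$.

Put $\lambda(t)=\min\{|t|,|t-1|\}$. On $\mathbb R\oplus_2\ell^2$, define the continuous mapping
$$T(t,h(u))=\big(t,\ h(Uu+\lambda(t)b_1)\big).$$
By the preceding observations, $\operatorname{Fix}(T)=\{(0,0),(1,0)\}$. Both points are nearest to $(\frac12,0)$.

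For $x=(t,h(u))$ we have $T^mx=(t,h(U^mu+\lambda(t)b_m))$. If $p=(s,0)$ with $s\in\{0,1\}$, then $\lambda(t)\le|t-s|\le\|x-p\|$. Therefore
$$\|T^mx-p\|\le\Big((t-s)^2+\big(\|u\|+\lambda(t)\gamma(m)\big)^2\Big)^{1/2}\le(1+\gamma(m))\|x-p\|.$$
This proves (3.3). □

The geometric hypothesis is also necessary, even when every iterate is controlled.

**Theorem 3.3** *Let $E$ be reflexive, smooth and strictly convex, but not locally uniformly convex. Then there are $p\in S_E$ and a closed mapping $T:E\to E$ such that $\operatorname{Fix}(T)=\{0,p\}$ and*
$$\phi(v,T^nx)\le(1+2^{1-n})\phi(v,x),\qquad v\in\operatorname{Fix}(T),\ x\in E,\ n\ge1. \tag{3.4}$$
*In particular, $\operatorname{Fix}(T)$ is not convex, and $\phi(\cdot,p/2)$ has two minimizers on it.*

*Proof* *Step 1. We find separated subsets of the sphere on which $\phi(p,\cdot)$ is small.*

Choose $p,v_k\in S_E$ with $\|p+v_k\|\to2$ and $\inf_k\|v_k-p\|>0$. We may assume $p+v_k\neq0$. Put $y_k=(p+v_k)/\|p+v_k\|$. Since $\langle p+v_k,Jy_k\rangle\to2$, we have $\langle p,Jy_k\rangle\to1$. Thus $\phi(p,y_k)\to0$.

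No subsequence of $\{y_k\}$ converges in norm. Its limit would be $p$, by continuity of $\phi(p,\cdot)$, and the corresponding $v_k$ would tend to $p$. Hence $E$ is infinite-dimensional. After passing to a subsequence, there is $\delta>0$ with
$$\|y_j-y_k\|\ge5\delta\quad(j\ne k),\qquad\|y_k-p\|>\delta,\qquad\phi(p,y_k)<2^{-k}.$$
Put
$$V_k=\{z\in S_E:\|z-y_k\|<\delta,\ \phi(p,z)<2^{-k}\}.$$
These sets are relatively open, omit $p$, and are at mutual distance at least $3\delta$. The function
$$b(z)=\sum_kk\max\{0,\,2-\|z-y_k\|/\delta\}$$
is continuous, since the sum is locally finite. It satisfies $b\ge k$ on $V_k$.

*Step 2. We construct a function with closed graph that visits the sets $V_k$ in order.*

By Riesz's lemma, choose unit vectors $e_j$, each at distance at least $1/2$ from the span of its predecessors. For $0\le\theta\le1$, the distance from $(1-\theta)e_j+\theta e_{j+1}$ to $\operatorname{span}\{e_1,\dots,e_{j-1}\}$ is at least
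$$\max\{\theta/2,\ (1-3\theta)/2\}\ge1/8.$$
So the polygonal path $e:[1,\infty)\to E$ through these vectors is bounded and has no norm cluster point at infinity.

For sufficiently small $\eta_k\in(0,1)$, the path
$$g_k(s)=\frac{y_k+\eta_ke(s)}{\|y_k+\eta_ke(s)\|}$$
lies in $V_k$. It has no cluster point at infinity: otherwise, along a subsequence on which the denominators converge, $e$ would have one.

Define
$$\Gamma(s)=g_k\Big(\frac1{s-k+1}\Big),\qquad k-1<s\le k.$$
The function $\Gamma$ is continuous on each $(k-1,k]$ and has no cluster point as $s\downarrow k-1$. Its graph is therefore closed in $(0,\infty)\times E$. Since the $V_k$ are separated, $\Gamma$ has no cluster point as $s\to\infty$.

*Step 3. We define $T$ and show that it is closed.*

Put $T0=0$ and $Tp=p$. For all other $x$, put
$$t(x)=\min\{1,\|x\|\},\qquad s(x)=\frac1{\phi(p,x)}+b\Big(\frac x{\|x\|}\Big),\qquad Tx=t(x)\Gamma(s(x)).$$
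Let $x_j\to x$ and $Tx_j\to y$. If $x\notin\{0,p\}$, then $y=Tx$, because $t$ and $s$ are continuous and positive at $x$ and $\Gamma$ has closed graph. If $x=0$, then $y=0$, because $\|Tx_j\|\le\|x_j\|$.

Suppose that $x=p$. If infinitely many $x_j$ differed from $p$, then along them $t(x_j)\to1$ and $s(x_j)\to\infty$. This would make $y$ a cluster point of $\Gamma$ at infinity. Hence $x_j=p$ eventually, and $y=p$.

*Step 4. We determine the fixed points and prove (3.4).*

Let $x\notin\{0,p\}$ and $t=t(x)$. Since $b\ge k$ on $V_k$, induction gives $T^nx=tz_n$ with $z_n\in V_{j_n}$, where
$$j_1\ge1/\phi(p,x),\qquad j_{n+1}\ge j_n+1.$$
In particular $T^2x\ne Tx$, so $x$ is not fixed.

We have $\phi(0,T^nx)=t^2\le\phi(0,x)$. By (1.1), $(1-t)^2\le\phi(p,x)$. Using $2^{-1/a}\le a$ for $a>0$, we obtain
$$\phi(p,T^nx)=(1-t)^2+t\phi(p,z_n)\le\phi(p,x)+2^{-j_n}\le(1+2^{1-n})\phi(p,x).$$
For $x\in\{0,p\}$, (3.4) is immediate. Finally, $\phi(0,p/2)=\phi(p,p/2)=1/4$. □

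**Remark 3.4**

(a) The obstructions in Theorems 3.2 and 3.3 are not specific to (3.1). In each example, choose $x_0\in\operatorname{conv}\Omega\setminus\Omega$. Every method that projects $x_0$ onto closed convex supersets of $\Omega$ then stays at $x_0$ forever.

(b) Procedure (3.1) uses the data in (1.2), as (1.3) does. It needs no supremum over the unknown set $\Omega$. Each step makes finitely many evaluations and adds at most one half-space.

(c) We do not know whether property (U) can be omitted from case (b) of Lemma 2.7. Case (a) does not use it.

## 4 Deduced theorem

Taking $M_i=\mathbb N$, we solve the problem considered in Theorem PK under fewer hypotheses.

**Theorem 4.1** *Let $E$ be reflexive, smooth and strictly convex, and suppose that $E$ and $E^*$ have the Kadec-Klee property. Let $\{T_i\}$ and $\{S_i\}$ be countable families of closed self-mappings of $C$ with a nonempty common fixed point set $\Omega$. Suppose that each mapping satisfies (1.2) with $M=\mathbb N$ and its own data.*

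*Apply (3.1) to $T_1,S_1,T_2,S_2,\dots$. For each mapping take $K(n,\rho)=\{s,s+1\}$, where $s\ge1$ is chosen so that $\nu_k\zeta(\rho)+\mu_k\le1/n$ for $k=s,s+1$. Then $x_n\to\Pi_\Omega x_0$.*

*Proof* Lemma 2.2 gives (A1), and $\mathbb N$ is not null. The sets $K(n,\rho)$ satisfy (P1) by (1.2), and (P2) by closedness. Theorem 3.1 applies. □

Thus uniform smoothness, the Lipschitz conditions, uniformity in $i$, the conditions $\mu_1=\omega_1=0$ and boundedness of $\Omega$ can be dispensed with simultaneously.

**Remark 4.2** As printed, (1.3) can exclude the solution. Take $E=C=\mathbb R^2$, $T_i(a,b)=(0,4a)$ and $S_i=I$. Then $T_i^2=0$ and $\Omega=\{0\}$. The hypotheses of Theorem PK hold with $\zeta(t)=\rho(t)=t$, $\nu_1=15$, and all other error constants equal to zero.

Let $x_0=(1,0)$ and $\alpha_{n,i}=\beta_{n,i}=2^{-i-1}$ for $i\ge0$. Then $x_1=x_0$, $y_1=(\frac12,2)$ and $z_1=(\frac34,1)$. Since $\theta_1=0$ and $\|z_1\|>\|x_1\|$, the closed set $C_2$ omits $0$. The cause is that (1.2) bounds $\phi(p,S_i^ny_n)$ in terms of $\phi(p,y_n)$, whereas $\theta_n$ accounts only for $\phi(p,x_n)$.

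The next example shows that Theorem 3.1 covers a strictly larger class of mappings, even among linear operators.

**Example 4.3** Let $M=\{2^k+1:k\ge1\}$, and give $2^k+1$ the weight $k^{-1/2}$. For $n\ge0$, let $c(n)$ be the least total weight of a list from $M$ with sum $n$, truncated at $1$. Put $c(n)=1$ if there is no such list. Then $c$ is subadditive and $c(0)=0$.

On $\ell^2$, with orthonormal basis $u_0,u_1,\dots$, consider the weighted shift $Tu_j=e^{c(j+1)-c(j)}u_{j+1}$. It satisfies
$$\operatorname{Fix}(T)=\{0\},\qquad\|T^n\|=\|T^nu_0\|=e^{c(n)}.$$
Hence (1.2) holds along $M$, which is not null.

If $n\le2^K$ and $c(n)<1$, then $n$ is a sum of fewer than $\sqrt K$ terms taken from the first $K$ elements of $M$. There are at most $(K+1)^{\sqrt K}=o(2^K)$ such integers. Therefore $\limsup_n\|T^nu_0\|=e>\|u_0\|$. So $T$ is neither total quasi-ϕ-asymptotically nonexpansive nor asymptotically quasi-ϕ-nonexpansive in the intermediate sense.

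The two conditions in Theorem 3.2 are different. Random constructions of the following kind are known from [17]; see also [22].

**Example 4.4** Let $L_n=\lceil e^{\sqrt n}\rceil$. Choose $m_n$ independently and uniformly in $\{L_n+1,\dots,2L_n\}$. Almost surely, $M=\{m_n:n\ge1\}$ is null and not rigid.

Fix $g,k\ge1$. Consider the event that $g=\sum_{j\le n}c_jm_j$ for some integers with $\sum_j|c_j|\le k$ and $c_n\ne0$. Its probability is at most $(2n+1)^k/L_n$, which is summable in $n$. By the Borel-Cantelli lemma, almost surely the second assertion of Lemma 2.3(3) fails for all $g,k$. Thus $M$ is null.

Next, for $|z|=1$, put
$$P_N(z)=\frac1N\sum_{n\le N}(z^{m_n}-\mathbb Ez^{m_n}).$$
Hoeffding's inequality, applied to the real and imaginary parts, gives
$$\mathbb P\big(|P_N(z)|>N^{-1/8}\big)\le4\exp(-N^{3/4}/4).$$
The function $P_N$ is $4L_N$-Lipschitz on the circle. A union bound over $NL_N$ equally spaced points and the Borel-Cantelli lemma give $\sup_{|z|=1}|P_N(z)|\to0$ almost surely.

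For $z\ne1$ we have $|\mathbb Ez^{m_n}|\le2/(L_n|1-z|)\to0$. Hence, almost surely, the averages of $z^{m_n}$ tend to $0$ for every $z\ne1$. For every probability measure $\sigma$ on the circle with $\sigma(\{1\})=0$, the averages of $\int|z^{m_n}-1|^2\,d\sigma$ then tend to $2$. So $M$ is not rigid.

For such a set $M$, the Lipschitz hypothesis is essential in $\ell^2$, although it is superfluous for $M=\mathbb N$.

## 5 Applications

We finish by adding countably many monotone inclusions to the problem. Let $E$ be as in (A1), let $A:E\to2^{E^*}$ be maximal monotone, and let $r>0$. The resolvent $R=(J+rA)^{-1}J$ is a single-valued mapping defined on all of $E$ [23], and $\operatorname{Fix}(R)=A^{-1}(0)$.

**Theorem 5.1** *Assume* (A1)–(A3) *with $C=E$. For $j\ge1$, let $A_j$ be maximal monotone, let $r_j>0$, and put $R_j=(J+r_jA_j)^{-1}J$. Suppose that*
$$\Omega'=\Omega\cap\bigcap_{j\ge1}A_j^{-1}(0)\ne\emptyset.$$
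*Apply (3.1) to $T_1,R_1,T_2,R_2,\dots$, using the test sets $\{0,1\}$ for the resolvents. Then $x_n\to\Pi_{\Omega'}x_0$.*

*Proof* Fix $j$ and omit it from the notation. For $x\in E$ and $u=Rx$, we have $r^{-1}(Jx-Ju)\in Au$. If $p\in A^{-1}(0)$, monotonicity gives
$$\phi(p,x)=\phi(p,u)+\phi(u,x)+2\langle u-p,Jx-Ju\rangle\ge\phi(p,u).$$
Thus $R$ satisfies (1.2) with $M=\mathbb N$ and $\nu_m=\mu_m=0$.

Suppose that $u_n\to q$ and $Ru_n\to q$. Norm-to-weak continuity of $J$ gives
$$a_n:=r^{-1}(Ju_n-JRu_n)\rightharpoonup0.$$
For every $(v,a)$ in the graph of $A$, we may pass to the limit in $\langle Ru_n-v,a_n-a\rangle\ge0$. This gives $\langle q-v,-a\rangle\ge0$, and maximality yields $0\in Aq$.

Hence $R$ is fixed-point closed, and the sets $\{0,1\}$ satisfy (P1) and (P2). The test sets for the $T_i$ remain valid relative to $\Omega'\subset\Omega$. Theorem 3.1 completes the proof. □
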